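# Superquantile Learning Beyond the Square Root: Fast Rates at Almost Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superquantile (or conditional value-at-risk) at level $p$ scores a model by its mean loss on the worst fraction $1-p$ of the data. Laguel, Pillutla, Malick and Harchaoui showed that minimizing its empirical version is almost surely consistent, and the general rates available for this problem are of order $n^{-1/2}$ or slower. In this paper, we prove a sharper bound for the same estimator under the same assumptions. It consists of a localized complexity at sample size $n(1-p)$ and a second difference of the optimal value with respect to the level. For curved losses, such as least-squares and logistic losses on bounded ranges, it gives fast rates for every distribution at almost every level, with no condition on densities or quantiles. We obtain $(n(1-p))^{-2/(2+\beta)}$ for convex models with entropy exponent $\beta<2$, and $d/(n(1-p))$ for linear models in dimension $d$. An average of two predictors extends the first rate to non-convex models. We show that these rates are optimal and that exceptional levels cannot be avoided.

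## 1 Introduction

### 1.1 Guarantees for Superquantile Learning: Slow and Fast

The superquantile is a standard training objective when large losses matter more than typical ones. Laguel et al. [6, Theorem 1] established its basic statistical guarantee. For a bounded Lipschitz loss and a totally bounded set of predictors, the population superquantile of the empirical minimizer converges almost surely to the optimal value.

Several quantitative results are known. Lee, Park and Shin [8] bound the excess risk by $(1-p)^{-1}$ times the sum of a Rademacher complexity and a term of order $n^{-1/2}$. The PAC-Bayesian bound of [14] has a better dependence on $p$, but improves on $n^{-1/2}$ only when the superquantile itself is close to zero. For a finite set $W$ of models and general bounded losses, Mansouri [12] identifies the minimax rate $\sqrt{\log|W|/(n(1-p))}$. Mulumudi et al. [15] obtain minimax rates for heavy-tailed losses, which are slower than $n^{-1/2}$.

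For the expected loss, curvature gives much faster rates [2, 9, 16]. The obstacle for the superquantile is that its variational formula contains a threshold, in which the objective is piecewise linear whatever the loss. Refined analyses control this threshold by assumptions: a Lipschitz quantile function for the bias bounds of [10], or a margin condition at the quantile of every model for the expansions of [15].

We make no such assumption. We show that the error caused by the threshold is governed by one concave function of the level, and a concave function is regular at most points. To our knowledge, this gives the first fast rates for superquantile learning that hold for arbitrary data distributions. Our contributions are organized as follows.

- In Section 2.2, we prove a finite-sample bound under the assumptions of [6]. It implies their theorem, and allows the level to tend to one.
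- In Sections 2.3 and 2.4, we treat curved losses, for convex, linear and non-convex models.
- In Section 3, we deduce fast rates at almost every level, and we prove matching lower bounds.

We use several existing ideas. Localized chaining is classical for the expected loss; see [2, 11, 16]. Splitting an excess loss into a tractable part and a nonnegative remainder is in the spirit of [3]. Our estimator for non-convex models is inspired by the star algorithm [1], $Q$-aggregation [7] and the midpoints of [13]. The lower bounds use the methods of Assouad and Le Cam [18], and one of them uses a tail embedding as in [12].

### 1.2 Superquantiles: Formulas and Notation

Let $P$ be the law of a data point $\xi=(x,y)$, and let $P_n$ be the empirical measure of $n$ independent copies. We write $Pf$ for the mean of $f$. For $p\in(0,1)$ we set
$$\alpha=1-p,\qquad k=n\alpha .$$
The superquantile of a bounded function $f$ has the variational and dual expressions [5, 17]
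$$\mathbb S_p(f)=\min_{\eta\in\mathbb R}\Big\{\eta+\frac1\alpha P(f-\eta)_+\Big\}=\max_{\tau\in\mathcal T}\frac1\alpha P(\tau f),\qquad \mathcal T=\{\tau:\ 0\le\tau\le1,\ P\tau=\alpha\}.\tag{1}$$
The $p$-quantile $\eta$ of $f$ attains the minimum and satisfies $P(f>\eta)\le\alpha$. We call a maximizer $\tau$ a *tail weight* of $f$. By (1), $\mathbb S_p$ is 1-Lipschitz for the uniform norm.

We use Bernstein's inequality in the following form. For bounded $f$ and $\lambda>0$, with probability at least $1-e^{-\lambda}$,
$$(P-P_n)f\le\sqrt{2\lambda Pf^2/n}+\lambda\|f\|_\infty/n.\tag{2}$$
The letter $C$ denotes a universal constant that may change from line to line.

## 2 Slow and Fast Superquantile Learning

We recall the framework of [6] in Section 2.1 and state our general bound in Section 2.2. The rest of the section concerns curved losses.

### 2.1 Supervised Learning Framework

A parameter $w\in W$ defines a predictor $\varphi(w,\cdot)$ with values in a subset $Z$ of a normed space. Its loss is $\ell_w(\xi)=\ell(y,\varphi(w,x))$. Let $\operatorname{dist}_\varphi(w,w')=\sup_x\|\varphi(w,x)-\varphi(w',x)\|$.

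**Assumption 1** (On the model). *For every $\varepsilon>0$, the set $W$ has a finite $\varepsilon$-cover for $\operatorname{dist}_\varphi$. We write $N(\varepsilon)$ for the least size of such a cover.*

**Assumption 2** (On boundedness and continuity). *Each $\ell_w$ is measurable with values in $[0,B]$, and each $\ell(y,\cdot)$ is $M$-Lipschitz on $Z$.*

In [6], each $\ell_w$ is bounded almost surely. This amounts to the same assumption: $W$ is separable, so one null set can be discarded for all $w$.

Let $S^p(w)=\mathbb S_p(\ell_w)$, and let $S_n^p(w)$ be the same quantity under $P_n$. As in [6], we assume that the minima defining our models are attained, and we take
$$w^\star\in\operatorname*{argmin}_W S^p,\qquad w_n^\star\in\operatorname*{argmin}_W S^p_n .$$
For a pair $\theta=(w,\eta)\in\Theta=W\times[0,B]$, we set
$$\psi_\theta=(\ell_w-\eta)_+,\qquad \Phi(\theta)=\alpha\eta+P\psi_\theta,\qquad \Phi_n(\theta)=\alpha\eta+P_n\psi_\theta .$$

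Our bound involves three ingredients.

**The entropy.** Let $H(u)=\log N(Bu/M)+\log(3/u)$ for $0<u\le1$. Given scales $0<\varepsilon\le\gamma\le1$ and a confidence parameter $t\ge1$, we set
$$q=\frac{H(\gamma)+t}{k},\qquad I=\varepsilon+\frac1{\sqrt k}\int_{\varepsilon/2}^{\gamma}\sqrt{H(u)}\,\mathrm du .\tag{3}$$

**The variance in the tail.** Let $\tau$ be a tail weight of $\ell_{w^\star}$, let $Q$ be the probability measure $\tau P/\alpha$, and let $\delta_w=\ell_w-\ell_{w^\star}$. We consider numbers $\kappa\in(0,1]$ and $v\ge0$ such that
$$Q\delta_w^2\le\frac B\kappa\,Q\delta_w+vB^2\qquad\text{for all }w\in W.\tag{4}$$
This is not a restriction, because (4) always holds with $\kappa=1$ and $v=2$.

**The dependence on the level.** Define
$$V(a)=\inf_{(w,\eta)\in\Theta}\big\{a\eta+P(\ell_w-\eta)_+\big\},\qquad a\in\mathbb R .$$
This function is concave, nondecreasing and $B$-Lipschitz. By (1), $V(1-p)=(1-p)\inf_W S^p$. The *level modulus* is
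$$\omega_p(r)=\frac{2V(\alpha)-V(\alpha+\alpha r)-V(\alpha-\alpha r)}{\alpha},\qquad r\ge0.\tag{5}$$
It is nondecreasing in $r$, and $0\le\omega_p(r)\le Br$.

### 2.2 A Finite-Sample Bound

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $(\kappa,v)$ satisfy (4) for some tail weight of $\ell_{w^\star}$. Fix $0<\varepsilon\le\gamma\le1$ and $t\ge1$. With probability at least $1-4e^{-t}$,*
$$S^p(w_n^\star)-S^p(w^\star)\le CB\Big(\sqrt{vq}+\frac q\kappa+I\Big)+\omega_p\Big(12\sqrt{t/k}\Big).\tag{6}$$

The first term has the form of a localized bound for ordinary learning with $k=n(1-p)$ observations. The argument of $\omega_p$ does not involve the size of the model.

*Proof Sketch.* The complete proof is in Appendix A. Let $\theta^\star=(w^\star,\eta^\star)$, where $\eta^\star$ is the $p$-quantile of $\ell_{w^\star}$. We start from the identity
$$\Phi_n(\theta)-\Phi_n(\theta^\star)=P_n(\tau\delta_w+D_\theta)-(P_n\tau-\alpha)(\eta-\eta^\star),\qquad D_\theta=\psi_\theta-\tau(\ell_w-\eta).$$
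The two terms are handled separately.

- The variance of $\tau\delta_w$ is controlled by (4). That of $D_\theta$ is controlled by its mean, because $0\le D_\theta\le B$. We can therefore chain locally.
- The last term involves the single average $P_n\tau$, and acts as a small error on the level. Its cost is given by the deterministic inequality $\alpha r|\eta-\eta^\star|\le\Phi(\theta)-\Phi(\theta^\star)+\alpha\omega_p(r)$. ∎

For a constant level, the next corollary is Theorem 1 of [6].

**Corollary 2** (Consistency). *Let Assumptions 1 and 2 hold, and let $p=p_n$ satisfy $n(1-p_n)/\log n\to\infty$. Then $S^{p_n}(w_n^\star)-\min_W S^{p_n}\to0$ almost surely.*

*Proof.* Apply Theorem 1 with $\kappa=1$, $v=2$, $t=2\log n$ and a fixed $\gamma=\varepsilon$. Then $q\to0$, $I\to\varepsilon$, and the last term of (6) is at most $12B\sqrt{t/k}\to0$. By the Borel–Cantelli lemma, the upper limit of the excess risk is almost surely at most $CB\varepsilon$. Let $\varepsilon\to0$ along a sequence. ∎

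### 2.3 Curved Losses and Convex Models

Fast rates correspond to $v=0$. For convex models, this follows from a property of the loss alone.

**Assumption 3** (On curvature). *The set $Z$ is convex, and there is $\kappa\in(0,1]$ such that, for all $y$ and all $z,z'\in Z$,*
$$\ell\Big(y,\frac{z+z'}2\Big)\le\frac{\ell(y,z)+\ell(y,z')}2-\frac\kappa B\big(\ell(y,z)-\ell(y,z')\big)^2 .$$

A loss that is $M$-Lipschitz and $\mu$-strongly convex in $z$ satisfies this assumption with $\kappa=\min\{1,\mu B/(8M^2)\}$. On bounded ranges, this covers both losses considered in [6], least-squares and logistic.

**Lemma 3** (Variance in the tail). *Let Assumptions 1–3 hold, and suppose that the set of predictors $\{\varphi(w,\cdot):w\in W\}$ is convex. Then $\ell_{w^\star}$ has a tail weight for which $w^\star$ minimizes $w\mapsto Q\ell_w$. For this weight, (4) holds with $v=0$ and the $\kappa$ of Assumption 3.*

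*Proof.* The set $\mathcal T$ is convex and weakly compact in $L_2(P)$. The payoff $P(\tau\ell_w)$ is linear and continuous in $\tau$, and convex in the predictor. Fan's minimax theorem [4] therefore gives
$$\max_{\tau\in\mathcal T}\inf_{w}P(\tau\ell_w)=\inf_w\max_{\tau\in\mathcal T}P(\tau\ell_w)=V(\alpha).$$
A maximizer satisfies $P(\tau\ell_w)\ge V(\alpha)\ge P(\tau\ell_{w^\star})$ for all $w$, which proves the first assertion. Comparing $w^\star$ with the midpoint of the predictors of $w$ and $w^\star$ then gives $0\le\frac12Q\delta_w-\frac\kappa BQ\delta_w^2$. This implies (4) with $v=0$. ∎

For linear models, Theorem 1 and Lemma 3 give a complexity term of order $d\log k/k$. A separate argument, in Appendix B, removes the logarithm.

**Theorem 4** (Linear models). *Let Assumption 2 hold. Suppose that $Z\subset\mathbb R$ is an interval, that each $\ell(y,\cdot)$ is $\mu$-strongly convex, and that $\varphi(w,x)=w^\top\phi(x)$ with $W\subset\mathbb R^d$ convex. For $t\ge1$, with probability at least $1-4e^{-t}$,*
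$$S^p(w_n^\star)-S^p(w^\star)\le C\Big(B+\frac{M^2}\mu\Big)\frac{d+t}{k}+\omega_p\Big(48\sqrt{t/k}\Big).$$

No condition is placed on the covariance of the features, under $P$ or in the tail.

### 2.4 Non-Convex Models

Over a non-convex model, empirical minimization can be slow even for the expected square loss [9]. We therefore output the average of two predictors. Let $\ell_{w_1,w_2}$ be the loss of $\frac12(\varphi(w_1,\cdot)+\varphi(w_2,\cdot))$, assumed measurable. For $\theta_i=(w_i,\eta_i)$, set
$$\psi_{\theta_1,\theta_2}=\Big(\ell_{w_1,w_2}-\frac{\eta_1+\eta_2}2\Big)_+,\qquad \Phi_n(\theta_1,\theta_2)=\alpha\,\frac{\eta_1+\eta_2}2+P_n\psi_{\theta_1,\theta_2},$$
and define $\Phi(\theta_1,\theta_2)$ in the same way under $P$. The estimator has no tuning parameter:
$$(\hat\theta_1,\hat\theta_2)\in\operatorname*{argmin}_{\Theta\times\Theta}\ \Lambda_n,\qquad \Lambda_n(\theta_1,\theta_2)=\Phi_n(\theta_1)+\Phi_n(\theta_2)+\Phi_n(\theta_1,\theta_2).\tag{7}$$

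**Theorem 5** (Arbitrary models). *Let Assumptions 1–3 hold. Fix $0<\varepsilon\le\gamma\le1$ and $t\ge1$. With probability at least $1-2e^{-t}$,*
$$\mathbb S_p(\ell_{\hat w_1,\hat w_2})-S^p(w^\star)\le CB\Big(\frac q\kappa+I\Big)+\omega_p\big(C\sqrt q\big).$$

The proof is in Appendix C. The average need not belong to the model, but (7) ties its threshold to those of two predictors that do. This is why the modulus of the original model still controls it.

## 3 The Role of the Level

The bounds of Section 2 give fast rates when $\omega_p(r)$ is of order $r^2$. We show in Section 3.1 that this holds at almost every level. In Section 3.2, we examine the remaining levels.

### 3.1 Almost Every Level is Regular

Define
$$K(p)=\sup_{r>0}\frac{\omega_p(r)}{Br^2}\in[0,\infty].$$
This number depends on the distribution and the model, but not on $n$ or $t$.

**Proposition 6** (Size of the exceptional set). *Under Assumption 2, for every $K\ge2$,*
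$$\int_{\{p\,:\,K(p)>K\}}\frac{\mathrm dp}{1-p}\le\frac6K .$$
*In particular, $K(p)<\infty$ for almost every $p\in(0,1)$.*

*Proof.* We follow the covering proof of the Hardy–Littlewood maximal inequality. The positive measure $\nu=-V''$ has mass at most $B$, and
$$\omega_p(r)=\frac1\alpha\int_0^{\alpha r}\big(V'(\alpha-h)-V'(\alpha+h)\big)\,\mathrm dh\le r\,\nu(U),\qquad U=(\alpha-\alpha r,\alpha+\alpha r).$$
If $K(p)>K$, then $\nu(U)>KBr$ for some $r$. This forces $r<1/2$, so
$$\int_U\frac{\mathrm da}a=\log\frac{1+r}{1-r}\le3r\le\frac{3\,\nu(U)}{KB}.$$
The set $\{1-p:K(p)>K\}$ is open, and each of its compact subsets is covered by finitely many such intervals. In a minimal subcover, no point lies in more than two intervals. Summing over this subcover gives the bound $6/K$. ∎

The measure $\mathrm dp/(1-p)$ has infinite total mass, so the proposition remains informative for levels arbitrarily close to one.

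**Corollary 7** (Fast rates). *Let Assumptions 1–3 hold, let $P$ be arbitrary, and let $p$ be any level with $K(p)<\infty$. For $k\ge1$ and $t\ge1$, each of the following holds with probability at least $1-4e^{-t}$.*

*(a) In the setting of Theorem 4,*
$$S^p(w_n^\star)-S^p(w^\star)\le C\,\frac{(B+M^2/\mu)(d+t)+BK(p)\,t}{n(1-p)} .$$

*(b) If the set of predictors is convex and $H(u)\le Au^{-\beta}$ with $0<\beta<2$, then*
$$S^p(w_n^\star)-S^p(w^\star)\le CB\bigg[\frac1{\kappa(2-\beta)}\Big(\frac A{n(1-p)}\Big)^{\frac2{2+\beta}}+\Big(\frac1\kappa+K(p)\Big)\frac t{n(1-p)}\bigg].$$

*(c) Without convexity, the estimator (7) satisfies the bound in (b) multiplied by $1+K(p)$. If instead $H(u)\le d\log(A/u)$, its excess risk is at most $CB(\kappa^{-1}+K(p))(d\log(2Ak)+t)/k$.*

*Proof.* Insert $\omega_p(r)\le BK(p)r^2$ in Theorems 1, 4 and 5, using Lemma 3 for (b).

Suppose $H(u)\le Au^{-\beta}$. The bounds are trivial if $A>k$. Otherwise take $\gamma=(A/k)^{1/(2+\beta)}$ and $\varepsilon=\gamma^2$, which gives $q\le\gamma^2+t/k$ and $I\le(1+\frac2{2-\beta})\gamma^2$. For the last assertion of (c), take $\varepsilon=\gamma=1/k$. ∎

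Taking $t=2\log n$ shows that, at almost every level, the convergence proved in [6] holds almost surely at rate $O(\log n/n)$ in case (a) and $O(n^{-2/(2+\beta)})$ in case (b).

**Remark 1** (A distribution-free form). The value $K(p)$ is unknown to the user, but it can be controlled by randomizing the level. Fix $\alpha_0,\delta\in(0,1)$ and draw $\log(1-p)$ uniformly in $[\log(\alpha_0/2),\log\alpha_0]$. By Proposition 6, $K(p)\le9/\delta$ with probability at least $1-\delta$, whatever the distribution and the model. ∎

### 3.2 Exceptional Levels and Optimality

In this section, $\ell(y,z)=(y-z)^2$ on $Y=Z=[-1,1]$, and $\varphi(w,x)=w^\top x$ with $x\in\{0,e_1,\dots,e_d\}$. Thus $B=M=4$ and $\mu=2$. We first show that "almost every level" cannot be replaced by "every level", even for a fixed distribution.

**Example 3.1** (A slow level). Fix an integer $m\ge3$ and the convex set $W=\{w\in[0,\frac12]^2:w_1\ge w_2^m\}$. Let $P$ put mass $\alpha$ on $(e_1,-1)$ and mass $1-\alpha$ on $(e_2,1)$. Then $S^p(w)=(1+w_1)^2$, with minimum value 1.

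If the first point has empirical frequency $\alpha(1-s)$ with $s>0$ small, then
$$S_n^p(w)=(1-s)(1+w_1)^2+s(1-w_2)^2 .$$
The minimizer satisfies $w_1=w_2^m$ and $m(1-s)(1+w_2^m)w_2^{m-1}=s(1-w_2)$. Hence $w_1\sim(s/m)^{m/(m-1)}$ as $s\to0$. By the central limit theorem, $s\in[n^{-1/2},2n^{-1/2}]$ with probability bounded away from zero for large $n$. On this event, the excess risk is of order $n^{-m/(2m-2)}$. The exponent is at most $3/4$, and tends to $1/2$ as $m\to\infty$. ∎

We next show that both terms of Theorem 4 are necessary for every learning rule. Take $W=[-1,1]^d$. For $\Delta\in[0,1]$, let $\mathcal P_\Delta$ be the set of distributions such that $\omega_p(r)\le\Delta r$ for all $r\le1/2$.

**Theorem 8** (Minimax rate). *Let $p\ge1/2$ and $k\ge1$. Up to universal constant factors,*
$$\inf_{\hat h}\ \sup_{P\in\mathcal P_\Delta}\mathbb E\big[\mathbb S_p(\ell_{\hat h})-S^p(w^\star)\big]\asymp\min\Big\{1,\ \frac dk+\frac\Delta{\sqrt k}\Big\}.$$
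*The infimum is over all possibly randomized rules returning a predictor $\hat h$, linear or not, with loss $\ell_{\hat h}$. The empirical minimizer attains this rate.*

*Proof.* Theorem 4 bounds the excess risk by $C(d+t)/k+48\Delta\sqrt{t/k}$ when $48\sqrt{t/k}\le1/2$, and this bound is trivial otherwise. Integrating over $t$ gives the upper bound. We prove the lower bound with two constructions.

*The term $d/k$.* Let $u=\frac12\min\{1,\sqrt{d/k}\}$ and $\sigma\in\{-1,1\}^d$. Under $P_\sigma$, the data point is $(0,0)$ with probability $1-\alpha/2$. Otherwise $x=e_i$ with $i$ uniform, and $y\in\{-1,1\}$ has mean $u\sigma_i$. Each $\ell_w$ vanishes outside a set of mass $\alpha/2$. Hence $V$ is constant on $[\alpha/2,\infty)$, and $P_\sigma\in\mathcal P_0$.

By (1), every predictor $h$ satisfies
$$\mathbb S_p(\ell_h)\ge\frac1\alpha P_\sigma(\ell_h\mathbf 1_{x\ne0})=\frac{1-u^2}2+\frac1{2d}\sum_{i=1}^d\big(h(e_i)-u\sigma_i\big)^2,$$
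with equality for linear predictors. Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of $\frac k{2d}\,u\log\frac{1+u}{1-u}\le\frac38$. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\sigma$, each event $\{\sigma_i\hat h(e_i)\le0\}$ therefore has probability at least $1/4$. The mean excess risk is at least $u^2/8=\min\{1,d/k\}/32$.

*The term $\Delta/\sqrt k$.* Assume $\Delta>0$, and set $c=\sqrt\Delta$ and $s=1/(8\sqrt k)$. For $j\in\{1,3\}$, let $P_j$ put

- mass $\alpha(1-(1+j)s)$ on the two points $(0,\pm c)$, shared equally;
- mass $\alpha s$ on $(e_1,c)$;
- mass $1-\alpha+j\alpha s$ on $(e_1,0)$.

We have $V(0)=0$, and the choice $(w,\eta)=(0,\Delta)$ gives $V(a)\le\Delta a$. The slopes of $V$ on $[0,\infty)$ thus lie in $[0,\Delta]$, so $P_j\in\mathcal P_\Delta$.

In (1), choose the weight that keeps the first two groups and mass $j\alpha s$ of the third. Writing $h(e_1)=cz$, we get
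$$\mathbb S_p(\ell_h)\ge\Delta\Big[1-(1+j)s+s\big((1-z)^2+jz^2\big)\Big].$$
The right side is minimal at $z=1/(1+j)$. The corresponding linear predictor achieves equality, since its losses on the three groups are in nonincreasing order. The excess risk of $h$ is therefore at least $\Delta s(1+j)\big(z-\frac1{1+j}\big)^2$. This is at least $\Delta s/32$ if $j=1$ and $z\le3/8$, or if $j=3$ and $z>3/8$.

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_1^{\otimes n}\|P_3^{\otimes n})\le n(2\alpha s)^2\Big(\frac1{\alpha(1-4s)}+\frac1{1-\alpha}\Big)\le12ks^2=\frac3{16}.$$
By Pinsker's inequality, one of the two bad events has probability at least $1/4$. The expected excess risk is then at least $\Delta s/128$. ∎

**Remark 2** (Optimality of the entropy exponent). In the first construction, take $d=\lceil k^{\beta/(2+\beta)}\rceil$ and restrict the model to $W=[-u,u]^d$. Then $N(\varepsilon)\le\lceil u/\varepsilon\rceil^d$ and $du^\beta\le4$. The entropy condition of Corollary 7(b) thus holds with $A$ depending only on $\beta$. Moreover $K(p)\le2$, because $\omega_p$ vanishes on $[0,1/2]$. The lower bound becomes $k^{-2/(2+\beta)}/32$, which matches Corollary 7 in both $n$ and $p$. ∎

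## 4 Conclusion

We have strengthened the consistency theorem of [6] to a localized finite-sample bound under the same assumptions. For curved losses, every distribution and almost every level, superquantile learning attains the fast rates of ordinary learning with $n(1-p)$ observations. The additional cost of the threshold is measured by the level modulus. At an exceptional level it can be of order $(n(1-p))^{-1/2}$ for every learning rule, already in one-dimensional least squares. These results are statistical: we do not address the cost of solving (7) for non-convex models.

## Appendix A. Proof of Theorem 1

Let $\theta^\star=(w^\star,\eta^\star)$, where $\eta^\star$ is the $p$-quantile of $\ell_{w^\star}$. Then $\Phi(\theta^\star)=V(\alpha)$. We write $\mathcal E(\theta)=\Phi(\theta)-V(\alpha)\ge0$.

*Claim 1: For every $\theta=(w,\eta)\in\Theta$ and $r>0$,*
$$\alpha r|\eta-\eta^\star|\le\mathcal E(\theta)+\alpha\,\omega_p(r).\tag{8}$$

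For $h=\pm\alpha r$, the definition of $V$ gives $V(\alpha-h)\le\Phi(\theta)-h\eta$ and $V(\alpha+h)\le V(\alpha)+h\eta^\star$. Adding these yields $h(\eta-\eta^\star)\le\mathcal E(\theta)+\alpha\omega_p(r)$, which proves Claim 1.

We now make three reductions. First, we rescale the loss so that $B=1$. Second, the theorem is trivial if $q>1$, so we assume $q\le1$. In particular, $t\le k$ and $H(\gamma)\le k$.

Third, we may assume $H(\varepsilon)\le k$. To see this, let $u_j=\max\{2^{-j}\gamma,\varepsilon\}$ for $0\le j\le m$, where $m$ is the first index with $u_m=\varepsilon$. If $H(\varepsilon)>k$, pick $j$ such that $H(u_j)\le k<H(u_{j+1})$. Then $I\ge\varepsilon+(u_{j+1}-\varepsilon/2)\ge u_j/2$. Replacing $\varepsilon$ by $u_j$ thus multiplies $I$ by at most 3.

We equip $\Theta$ with the pseudometric
$$\rho(\theta,\theta')=\max\{M\operatorname{dist}_\varphi(w,w'),\ |\eta-\eta'|\}.$$
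Let $\Theta_u$ be the product of a smallest $(u/M)$-cover of $W$ with the regular grid of $\lceil1/u\rceil+1$ points of $[0,1]$. It is a $u$-cover of $\Theta$, and $|\Theta_u|\le e^{H(u)}$.

We round each $\theta=(w,\eta)$ to a point $\tilde\theta=(\tilde w,\tilde\eta)\in\Theta_\varepsilon$. Here $M\operatorname{dist}_\varphi(w,\tilde w)\le\varepsilon$, and $\tilde\eta$ is the smallest grid point that is at least $\min\{1,\eta+\varepsilon\}$. Then
$$\|\ell_{\tilde w}-\ell_w\|_\infty\le\varepsilon,\qquad \eta\le\tilde\eta\le\eta+2\varepsilon,\qquad \psi_{\tilde\theta}\le\psi_\theta.\tag{9}$$
Finally, we define the deterministic finite set $\Theta^\circ=\{\theta\in\Theta_\varepsilon:P(\psi_\theta>0)\le16\alpha\}$.

*Claim 2: With probability at least $1-e^{-t}$, every $\theta\in\Theta$ with $P_n(\psi_\theta>0)\le2\alpha$ satisfies $\tilde\theta\in\Theta^\circ$.*

By Chernoff's inequality, an event $E$ with $P(E)>16\alpha$ has empirical frequency at most $2\alpha$ with probability at most $e^{-nP(E)/8}\le e^{-2k}$. We apply this to $E=\{\psi_{\theta'}>0\}$ for each $\theta'\in\Theta_\varepsilon\setminus\Theta^\circ$. The total failure probability is at most $e^{H(\varepsilon)-2k}\le e^{-t}$. Claim 2 then follows from $\psi_{\tilde\theta}\le\psi_\theta$.

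In the next claim, $\Gamma$ is either $\Theta^\circ$ or $\Theta^\circ\times\Theta^\circ$. In the second case, $\rho$ denotes the larger of the two coordinate distances.

*Claim 3: Let $(f_a)_{a\in\Gamma}$ be fixed functions such that*
$$\|f_a\|_\infty\le1,\qquad\|f_a-f_b\|_\infty\le\rho(a,b),\qquad P(f_a-f_b)^2\le\alpha\,\rho(a,b)^2 .$$
*With probability at least $1-e^{-t}$, for all $a\in\Gamma$,*
$$(P-P_n)f_a\le C\Big(\sqrt{\alpha q\,Pf_a^2}+\alpha q+\alpha I\Big).\tag{10}$$

For $j<m$, partition $\Gamma$ into at most $e^{2H(u_j)}$ cells of diameter at most $2u_j$. In each cell, choose a representative $b$ that minimizes $Pf_b^2$. Let $\pi_ja$ be the representative of the cell of $a$, and set $\pi_ma=a$. Let $j_0$ be the largest index with $H(u_{j_0})\le kq$, and write
$$f_a=f_{\pi_{j_0}a}+\sum_{j_0<j\le m}\big(f_{\pi_ja}-f_{\pi_{j-1}a}\big).$$
As $a$ varies, the term of index $j\ge j_0$ takes at most $e^{4H(u_j)}$ values. We apply (2) to each value with $\lambda_j=5H(u_j)+t$. The total failure probability is at most
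$$e^{-t}\sum_je^{-H(u_j)}\le e^{-t}\sum_j u_j/3\le e^{-t}.$$

For the first term, we have $\lambda_{j_0}\le6kq$ and $Pf_{\pi_{j_0}a}^2\le Pf_a^2$. It contributes at most $C(\sqrt{\alpha qPf_a^2}+\alpha q)$.

For $j>j_0$, we have $t\le H(u_j)\le k$ and $\rho(\pi_ja,\pi_{j-1}a)\le6u_j$. This term contributes at most
$$C\alpha u_j\sqrt{H(u_j)/k}\le\frac{2C\alpha}{\sqrt k}\int_{u_j/2}^{u_j}\sqrt{H(u)}\,\mathrm du .$$
Each point lies in at most two of the intervals $(u_j/2,u_j]$. Summing over $j$ proves Claim 3.

We now define
$$D_\theta=\psi_\theta-\tau(\ell_w-\eta),\qquad g_\theta=\tau\delta_w+D_\theta .$$
Since $0\le\tau\le1$, we have $0\le D_\theta\le|\ell_w-\eta|\le1$.

*Claim 4: For all $\theta\in\Theta$, we have $Pg_\theta=\mathcal E(\theta)$ and*
$$Pg_\theta^2\le\frac2\kappa\,\mathcal E(\theta)+2\alpha v.\tag{11}$$
*Moreover, almost surely, for all $\theta\in\Theta$,*
$$P_ng_\theta=\Phi_n(\theta)-\Phi_n(\theta^\star)+(P_n\tau-\alpha)(\eta-\eta^\star).\tag{12}$$

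Because $\tau$ is a tail weight, $PD_{\theta^\star}=\Phi(\theta^\star)-P(\tau\ell_{w^\star})=0$. So $D_{\theta^\star}=0$ outside a null set, and there
$$g_\theta=\psi_\theta-\psi_{\theta^\star}+\tau(\eta-\eta^\star).$$
Integrating against $P$ and $P_n$ gives the two identities. Using (4) and $\kappa\le1$, we also get
$$Pg_\theta^2\le2\alpha Q\delta_w^2+2PD_\theta\le\frac2\kappa\big(\alpha Q\delta_w+PD_\theta\big)+2\alpha v,$$
which is (11). This proves Claim 4.

We can now conclude. For $\theta,\theta'\in\Theta^\circ$,
$$|g_\theta-g_{\theta'}|\le\rho(\theta,\theta')\big(2\cdot\mathbf 1\{\psi_\theta+\psi_{\theta'}>0\}+\tau\big).$$
The last factor has $L_2(P)$ norm at most $(2\sqrt{32}+1)\sqrt\alpha\le13\sqrt\alpha$. Claim 3 therefore applies to the functions $g_\theta/13$. In addition, (2) and $t\le k$ give, with probability at least $1-2e^{-t}$,
$$|P_n\tau-\alpha|\le3\alpha\sqrt{t/k}.\tag{13}$$
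We work on the intersection of this event with those of Claims 2 and 3.

Let $\theta_n=(w_n^\star,\eta_n)$, where $\eta_n$ is the empirical $p$-quantile of $\ell_{w_n^\star}$. Then $P_n(\psi_{\theta_n}>0)\le\alpha$ and $\Phi_n(\theta_n)\le\Phi_n(\theta^\star)$. By Claim 2 and (9), its rounding $\theta=(w,\eta)$ belongs to $\Theta^\circ$ and satisfies $\Phi_n(\theta)\le\Phi_n(\theta^\star)+2\alpha\varepsilon$.

With $r=12\sqrt{t/k}$, relations (12), (13) and (8) give
$$P_ng_\theta\le2\alpha\varepsilon+\tfrac14\big(\mathcal E(\theta)+\alpha\omega_p(r)\big).$$
Relations (10) and (11), with the arithmetic–geometric mean inequality, give
$$(P-P_n)g_\theta\le\tfrac14\mathcal E(\theta)+C\alpha\big(\sqrt{vq}+q/\kappa+I\big).$$
The left sides add up to $\mathcal E(\theta)$. Since $\varepsilon\le I$, we obtain
$$\mathcal E(\theta)\le C\alpha\big(\sqrt{vq}+q/\kappa+I\big)+\tfrac12\alpha\omega_p(r).$$
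Finally, (1) and (9) give $S^p(w_n^\star)\le S^p(w)+\varepsilon\le S^p(w^\star)+\mathcal E(\theta)/\alpha+\varepsilon$. This proves (6). ∎

## Appendix B. Proof of Theorem 4

We rescale the loss so that $B+M^2/\mu=1$, and we assume $t\le k$, since the bound is trivial otherwise.

A function that is $M$-Lipschitz and $\mu$-strongly convex is defined on an interval of length at most $2M/\mu$. Hence $W$ has diameter at most 2 for $M\operatorname{dist}_\varphi$, which comes from a seminorm in dimension at most $d$. By the usual volume comparison, Assumption 1 holds, and $(\Theta,\rho)$ has a $u$-cover of size at most $(5/u)^{d+1}$ for each $u\le1$.

We take the tail weight $\tau$ of Lemma 3 and keep the notation of Appendix A. Relations (8), (12), (13) and $Pg_\theta=\mathcal E(\theta)$ do not depend on the normalization. We treat the two parts of $g_\theta$ separately.

*Claim 5: With probability at least $1-e^{-t}$, for all $w\in W$,*
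$$0\le P(\tau\delta_w)\le2P_n(\tau\delta_w)+C(d+t)/n .$$

We use the following special case of [2, Theorem 3.3]. Let $\mathcal F$ be a class of $[-1,1]$-valued functions, and let $T$ be a functional with $Pf^2\le T(f)\le2Pf$ on $\mathcal F$. Suppose that, for independent uniform signs $\sigma_i$ and all $s>0$,
$$\mathbb E\sup_{f\in\mathcal F:\,T(f)\le s}\frac1n\sum_{i=1}^n\sigma_if(\xi_i)\le\sqrt{ds/n}.\tag{14}$$
Then, with probability at least $1-e^{-t}$, every $f\in\mathcal F$ satisfies $Pf\le2P_nf+C(d+t)/n$.

Take $\mathcal F=\{\tau\delta_w\}$, choosing one parameter $w$ for each function. Let $h_w=\varphi(w,\cdot)-\varphi(w^\star,\cdot)$ and $T(\tau\delta_w)=M^2P(\tau h_w^2)$. The Lipschitz property gives $P(\tau\delta_w)^2\le T(\tau\delta_w)$. Since $w^\star$ minimizes $Q\ell_w$ over the convex set $W$, strong convexity gives
$$P(\tau\delta_w)\ge\tfrac\mu2P(\tau h_w^2)\ge\tfrac12T(\tau\delta_w).$$

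By the contraction inequality, the left side of (14) does not decrease if each $\tau\delta_w$ is replaced by $M\tau h_w$. The latter functions lie in the ball of radius $\sqrt s$ of a subspace of $L_2(P)$ of dimension at most $d$. The Cauchy–Schwarz inequality in an orthonormal basis then gives (14), and Claim 5 follows.

*Claim 6: With probability at least $1-e^{-t}$, for all $\theta\in\Theta$,*
$$PD_\theta\le8P_nD_\theta+C(d+t)/n .$$

Let $s_j=2^{-j}$ for $j\ge0$, and take an $(s_j/4)$-cover of $\Theta$. For each center $\theta'$, consider the event $E=\{D_{\theta'}>3s_j/2\}$. By (2), we have $P(E)\le2P_n(E)+4\lambda/n$ with probability at least $1-e^{-\lambda}$. With $\lambda=t+Cd(j+1)$, these inequalities hold for all $j$ and all centers with probability at least $1-e^{-t}$.

We have $\|D_\theta-D_{\theta'}\|_\infty\le2\rho(\theta,\theta')$. For the center nearest to $\theta$, it follows that $\{D_\theta>2s_j\}\subset E\subset\{D_\theta>s_j\}$. Therefore
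$$P(D_\theta>2s_j)\le2P_n(D_\theta>s_j)+C\big(t+d(j+1)\big)/n .$$
We multiply by $2s_j$ and sum over $j$. Claim 6 follows because, for $z\in[0,1]$,
$$z\le\sum_j2s_j\mathbf 1\{z>2s_j\}\qquad\text{and}\qquad\sum_js_j\mathbf 1\{z>s_j\}\le2z .$$

Adding four times Claim 5 to Claim 6 gives $\mathcal E(\theta)\le8P_ng_\theta+C(d+t)/n$ for all $\theta$. At the empirical minimizer $\theta_n$, relations (12), (13) and (8) give
$$8P_ng_{\theta_n}\le24\alpha\sqrt{t/k}\,|\eta_n-\eta^\star|\le\tfrac12\Big(\mathcal E(\theta_n)+\alpha\,\omega_p\big(48\sqrt{t/k}\big)\Big).$$
Thus $\mathcal E(\theta_n)\le\alpha\omega_p(48\sqrt{t/k})+C(d+t)/n$. The theorem follows from $S^p(w_n^\star)-S^p(w^\star)\le\mathcal E(\theta_n)/\alpha$. ∎

## Appendix C. Proof of Theorem 5

We make the three reductions of Appendix A, so that $B=1$, $q\le1$ and $H(\varepsilon)\le k$. We introduce the convexity gap
$$J_{\theta,\theta'}=\tfrac12(\psi_\theta+\psi_{\theta'})-\psi_{\theta,\theta'} .$$
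The loss and the positive part are convex, so $0\le J_{\theta,\theta'}\le1$. In particular, $\psi_{\theta,\theta'}$ vanishes wherever $\psi_\theta+\psi_{\theta'}$ does. By definition,
$$\Phi_n(\theta,\theta')=\tfrac12\big(\Phi_n(\theta)+\Phi_n(\theta')\big)-P_nJ_{\theta,\theta'},\tag{15}$$
and the same identity holds under $P$.

*Claim 7: For all $\theta,\theta'\in\Theta$, pointwise,*
$$(\psi_\theta-\psi_{\theta'})^2\le\frac2\kappa J_{\theta,\theta'}+2(\eta-\eta')^2\,\mathbf 1\{\psi_\theta+\psi_{\theta'}>0\}.$$

Where $\psi_{\theta,\theta'}=0$, the left side is at most $\psi_\theta+\psi_{\theta'}=2J_{\theta,\theta'}$. Where $\psi_{\theta,\theta'}>0$, the indicator equals one, and Assumption 3 gives
$$J_{\theta,\theta'}\ge\tfrac12(\ell_w+\ell_{w'})-\ell_{w,w'}\ge\kappa(\ell_w-\ell_{w'})^2 .$$
Claim 7 then follows from $(\psi_\theta-\psi_{\theta'})^2\le2(\ell_w-\ell_{w'})^2+2(\eta-\eta')^2$.

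For $a=(\theta_1,\theta_2)\in\Theta^\circ\times\Theta^\circ$, we define
$$\Sigma_a=J_{\theta_1,\theta_2}+J_{\theta_1,\theta^\star}+J_{\theta_2,\theta^\star},\qquad G_a=\psi_{\theta_1,\theta_2}-\psi_{\theta^\star}+\tfrac13\Sigma_a,\qquad \zeta_a=\tfrac12\sum_{i=1}^2|\eta_i-\eta^\star| .$$

*Claim 8: There is a universal constant $C_1$ such that, with probability at least $1-e^{-t}$, for all $a\in\Theta^\circ\times\Theta^\circ$,*
$$(P-P_n)G_a\le\tfrac16P\Sigma_a+C_1\alpha\sqrt q\,\zeta_a+C\alpha(q/\kappa+I).$$

The function $G_a$ is a fixed linear combination of six functions of the form $\psi$. Each is bounded by 1 and is 2-Lipschitz in $a$ for the uniform norm. Moreover, $G_a$ vanishes outside $\{\psi_{\theta_1}+\psi_{\theta_2}+\psi_{\theta^\star}>0\}$, which has probability at most $33\alpha$. So Claim 3 applies to $G_a/C$.

Next, we write
$$G_a=\tfrac12\sum_{i=1}^2(\psi_{\theta_i}-\psi_{\theta^\star})-J_{\theta_1,\theta_2}+\tfrac13\Sigma_a .$$
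Claim 7 and $J^2\le J$ give $PG_a^2\le C(P\Sigma_a/\kappa+\alpha\zeta_a^2)$. Inserting this in (10) and using the arithmetic–geometric mean inequality proves Claim 8.

*Claim 9: On the event of Claim 2, the rounding $a=(\theta_1,\theta_2)$ of $(\hat\theta_1,\hat\theta_2)$ belongs to $\Theta^\circ\times\Theta^\circ$ and satisfies*
$$\Phi_n(\theta_1,\theta_2)-\Phi_n(\theta^\star)+\tfrac13P_n\Sigma_a\le6\alpha\varepsilon .$$

If $\hat\eta_i=1$, then $\psi_{\hat\theta_i}=0$. Otherwise, the right derivative of $\Lambda_n$ in $\eta_i$ is nonnegative at the minimizer:
$$\tfrac32\alpha-P_n(\psi_{\hat\theta_i}>0)-\tfrac12P_n(\psi_{\hat\theta_1,\hat\theta_2}>0)\ge0 .$$
In both cases $P_n(\psi_{\hat\theta_i}>0)\le\frac32\alpha$, so $\theta_i\in\Theta^\circ$ by Claim 2.

Rounding moves the loss of the average by at most $\varepsilon$ and does not lower the thresholds. Hence
$$\psi_{\theta_1,\theta_2}\le\psi_{\hat\theta_1,\hat\theta_2}+\varepsilon\,\mathbf 1\{\psi_{\theta_1}+\psi_{\theta_2}>0\},$$
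and the indicator has empirical mean at most $3\alpha$. Together with (9), this gives $\Lambda_n(\theta_1,\theta_2)\le\min\Lambda_n+9\alpha\varepsilon$. In particular,
$$2\Lambda_n(\theta_1,\theta_2)-\Lambda_n(\theta_1,\theta^\star)-\Lambda_n(\theta_2,\theta^\star)\le18\alpha\varepsilon .$$
By (15), the left side equals $3\Phi_n(\theta_1,\theta_2)-3\Phi_n(\theta^\star)+P_n\Sigma_a$. This proves Claim 9.

We conclude on the intersection of the events of Claims 2 and 8. Let $\mathcal E_a=\Phi(\theta_1,\theta_2)-V(\alpha)$, which may be negative. Claims 9 and 8 give
$$\mathcal E_a+\tfrac13P\Sigma_a\le(P-P_n)G_a+6\alpha\varepsilon\le\tfrac16P\Sigma_a+C_1\alpha\sqrt q\,\zeta_a+C\alpha(q/\kappa+I).$$
Set $r=6C_1\sqrt q$. Averaging (8) over $\theta_1$ and $\theta_2$, and using (15) under $P$, we get
$$C_1\alpha\sqrt q\,\zeta_a\le\tfrac16\big(\mathcal E_a+PJ_{\theta_1,\theta_2}+\alpha\omega_p(r)\big)\le\tfrac16\big(\mathcal E_a+P\Sigma_a+\alpha\omega_p(r)\big).$$
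The terms in $P\Sigma_a$ cancel, leaving
$$\mathcal E_a\le C\alpha(q/\kappa+I)+\tfrac15\alpha\omega_p(r).$$
Finally, (1) gives $\mathbb S_p(\ell_{\hat w_1,\hat w_2})\le\mathbb S_p(\ell_{w_1,w_2})+\varepsilon\le S^p(w^\star)+\mathcal E_a/\alpha+\varepsilon$, which completes the proof. ∎
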